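# Approximations to Non-Recursive r.e. Sets Are Never Learnable by Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stephan and Zeugmann (2002) proved that Blum and Blum's class $\mathcal B$ of approximations to the halting problem is not in *NUM*. They extended this to the classes $\mathcal U(A)$ for three families of recursively enumerable sets $A$, and conjectured it for all non-recursive ones. We prove the conjecture: for every enumeration of $A$ and every complexity measure, $\mathcal U(A)\in NUM$ if and only if $A$ is recursive.

The result is sharp in two respects. It fails if each function of the covering numbering may diverge on one argument, and it fails for approximations that may change twice per argument.

Furthermore, for simple $A$, the class $\mathcal U(A)$ is reliably *EX*-learnable iff $A$ is not hypersimple. For interpolating measures, it is robustly *EX*-learnable iff $A$ is recursive. Finally, we give classes $\mathcal U(A)$ that are reliably and robustly *BC*-learnable but neither reliably nor robustly *EX*-learnable. This answers two further questions of Stephan and Zeugmann.

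## 1 Introduction

In inductive inference, a machine reads the values of a recursive function one after another and has to find a program for it in the limit. The basic method is Gold's [6] identification by enumeration. It works for the classes in *NUM*, that is, for the subclasses of recursively enumerable classes of total functions. One would like to know which naturally defined learnable classes lie beyond its reach.

Blum and Blum [2] proposed a candidate, the class $\mathcal B$ obtained by cutting off the enumeration of the halting problem $K$ at monotone complexity bounds. Stephan and Zeugmann [16] proved $\mathcal B\notin NUM$. They also defined the analogous class $\mathcal U(A)$ for recursively enumerable (r.e.) sets $A$ and showed that it is always *EX*-learnable. Their Theorem 7 gives $\mathcal U(A)\notin NUM$ in three cases:

(a) $A$ is half of a recursively inseparable pair;

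(b) $A$ is simple but not hypersimple;

(c) $A$ is neither recursive nor high.

For the remaining non-recursive sets, which include all maximal sets, they obtained the conclusion only under a complexity measure built for the given set. They conjectured that it always holds. We are not aware of later progress on this conjecture.

Our main result proves it for all enumerations and all complexity measures (cf. Theorem 3 and Corollary 4). The arguments for (a)–(c) use a numbering of $\mathcal U(A)$ to bound the growth of all monotone complexity functions, and they need the extra hypothesis on $A$ to do so. We use the numbering twice. It yields a predictor for the class, and one of its members certifies, long in advance, that certain numbers will enter $A$. With these certificates we diagonalize against the predictor.

Next, we show that the theorem leaves little room for strengthening. For suitable non-recursive $A$, the class $\mathcal U(A)$ is covered by a numbering in which every function diverges on at most one argument (cf. Theorem 5). Moreover, in [16] it is proposed to study approximations to $K$-recursive sets. We show that the theorem already fails when two changes per argument are allowed (cf. Theorem 6).

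We then turn to reliable and robust learning. We remove the assumption "not high" from the result on hypersimple sets in [16] (cf. Theorem 7). The conference version [15] states that $\mathcal U(A)$ is not robustly *EX*-learnable in cases (a)–(c). The journal version [16] shows that such results require an assumption on the measure, and proves non-robustness of $\mathcal B$ for interpolating measures. We extend the latter result to every non-recursive r.e. set (cf. Theorem 11).

Finally, [16] asks whether $\mathcal U(A)$ can be reliably, or robustly, *BC*-learnable when the corresponding *EX*-criterion fails. Both answers are affirmative (cf. Theorem 10 and Corollary 12). For other function classes, separations of this kind are due to Jain [8] and to Ott and Stephan [13].

## 2 Preliminaries

For background we refer to Rogers [14]. We write $\mathcal R$, $\mathcal R_{0,1}$ and $\mathcal R_{mon}$ for the recursive, the $\{0,1\}$-valued recursive and the non-decreasing recursive functions. The partial recursive and the recursive functions of two arguments are denoted by $\mathcal P^2$ and $\mathcal R^2$. For $\psi\in\mathcal P^2$ we put $\psi_k(x)=\psi(k,x)$.

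Sets are identified with their characteristic functions, and strings with their codes. We write $f{\restriction}n$ for $f(0)\ldots f(n-1)$ and $\preceq$ for the prefix relation. "Almost all" means all but finitely many, and $f=^*g$ means that $f$ and $g$ agree on almost all arguments.

A class $\mathcal U$ is in *NUM* if $\mathcal U\subseteq\{\psi_k\mid k\in\mathbb N\}$ for some $\psi\in\mathcal R^2$. In this case, the class of all finite variants of members of $\mathcal U$ is in *NUM*, too.

**Definition 1** (Blum [3]). A *complexity measure* is a pair $(\varphi,\Phi)$, where $\varphi$ is a Gödel numbering, $\Phi\in\mathcal P^2$, each $\Phi_i$ has the same domain as $\varphi_i$, and the predicate "$\Phi_i(x)\le t$" is decidable.

We put $\Phi_i(x)=\infty$ if $\varphi_i(x)$ diverges. As in [16], a measure is *interpolating* if overwriting an initial segment of any $\Phi_i$ by any string from $\mathbb N^*$ gives some $\Phi_e$. Unless stated otherwise, the measure is arbitrary.

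The following definition treats $\mathcal B$ and $\mathcal U(A)$ together.

**Definition 2.** A *stage function* for $A$ is a map $s\colon\mathbb N\to\mathbb N\cup\{\infty\}$ such that "$s(x)\le t$" is decidable and $A=\{x\mid s(x)<\infty\}$. For total $g$ and for $r\in\mathcal R$, let

$$A[g]=\{x\mid s(x)\le g(x)\},$$

$$\mathcal U_s=\{A[\Phi_e]\mid \Phi_e\in\mathcal R_{mon}\},\qquad 
\mathcal U_s^r=\{A[\Phi_e]\mid \Phi_e\in\mathcal R_{mon},\ (\forall x)\,[\Phi_e(x)\ge r(x)]\}.$$

For $\rho\in\mathbb N^*$, the binary string $A[\rho]$ of length $|\rho|$ is defined in the same way.

The choice $s(x)=\Phi_x(x)$ gives $\mathcal U_s=\mathcal B$. If $a_0,a_1,\ldots$ is a one-one recursive enumeration of $A$, then $s(a_t)=t$ gives the class $\mathcal U(A)$ of [16]. Note that $A[g]$ is a recursive subset of $A$ for every $g\in\mathcal R$.

**Definition 3** (cf. [4,6]). A partial recursive machine $M$ *EX-learns* $f$ if all $M(f{\restriction}n)$ are defined and converge to a program for $f$. It *BC-learns* $f$ if they are all defined and almost all of them are programs for $f$. It learns a class if it learns each member.

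**Definition 4** (cf. [2,10,12]). Let $\mathcal F$ be a set of total functions.

(a) A total *EX*-learner is *reliable on* $\mathcal F$ if it learns every $f\in\mathcal F$ on which it converges.

(b) A total *BC*-learner for $\mathcal U$ may attach error messages to its hypotheses. It is *reliable on* $\mathcal F$ if it issues only finitely many messages on each $f\in\mathcal U$, and *BC*-learns every $f\in\mathcal F$ on which it issues only finitely many.

If $\mathcal F$ is not mentioned, then $\mathcal F=\mathcal R$.

**Definition 5** (cf. [9]). A class $\mathcal U$ is *robustly* learnable under a criterion if $\Theta(\mathcal U)$ is learnable under it for every general recursive operator $\Theta$, that is, for every recursive operator mapping all total functions to total functions.

We use the following standard form of hypersimplicity (cf. [16, Lemma 6]). A coinfinite r.e. set $A$ is *hypersimple* iff for every $m\in\mathcal R$ there are infinitely many $y$ with $\{y,\ldots,y+m(y)\}\subseteq A$. Such sets are not recursive.

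We also need a classical description of *NUM*.

**Lemma 1** (Bārzdiņš and Freivalds [1]). *A class $\mathcal U\subseteq\mathcal R_{0,1}$ is in NUM iff there is a recursive predictor $N\colon\{0,1\}^*\to\{0,1\}$ such that every $f\in\mathcal U$ satisfies $N(f{\restriction}x)=f(x)$ for almost all $x$.*

*Proof.* Given $\psi$, let $N(\sigma)=\min\{1,\psi_k(|\sigma|)\}$ for the least $k\le|\sigma|$ with $\sigma\preceq\psi_k$, and let $N(\sigma)=0$ if there is no such $k$. Conversely, given $N$, extend each binary string to a total function by following $N$. These functions are uniformly recursive and cover $\mathcal U$. ∎

## 3 Approximating Non-Recursive r.e. Sets

In an arbitrary measure one cannot prescribe the values of a complexity function. One can, however, prescribe lower bounds that depend on its earlier values. The next lemma is a parametrized form of the fixed point argument in [16, proof of Theorem 2, Claim 3].

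**Lemma 2.** *For every partial recursive $d\colon\mathbb N\times\mathbb N^*\to\mathbb N$ there is an $e\in\mathcal R$ such that, whenever $\rho\preceq\Phi_{e(k)}$ and $d(k,\rho)$ is defined,*

$$d(k,\rho)\le\Phi_{e(k)}(|\rho|)<\infty .$$

*In particular, every $q\in\mathcal R$ is majorized by some $\Phi_i\in\mathcal R_{mon}$.*

*Proof.* The recursion theorem with parameters gives an $e\in\mathcal R$ with

$\varphi_{e(k)}(x)=$ "Compute $\rho=\Phi_{e(k)}{\restriction}x$ and then $d(k,\rho)$. If $\Phi_{e(k)}(x)<d(k,\rho)$, diverge. Otherwise, output $0$."

Under the hypothesis, the computation for $x=|\rho|$ reaches the test, which is decidable. A positive outcome would make $\Phi_{e(k)}(x)$ finite and $\varphi_{e(k)}(x)$ undefined. Hence the outcome is negative, and both inequalities follow.

For the last assertion, let $d(k,\rho)$ be the maximum of $q(|\rho|)$ and the entries of $\rho$, and use induction on $|\rho|$. ∎

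Now we can prove the main theorem. The additional lower bound $r$ will be needed in Section 6.

**Theorem 3.** *Let $A$ be a non-recursive r.e. set, let $s$ be any stage function for $A$, and let $r\in\mathcal R$. Then $\mathcal U_s^r\notin NUM$ for every complexity measure.*

*Proof.* Suppose that $\psi\in\mathcal R^2$ covers $\mathcal U_s^r$, and let $N$ be a predictor for this class as in Lemma 1. For $k\in\mathbb N$ and $\rho\in\mathbb N^*$ of length $x$, call $(k,\rho)$ *active* if

$$\psi_k(x)=1\quad\text{and}\quad N(A[\rho])=0 .$$

This property is decidable. Define

$$d(k,\rho)=\begin{cases}\max\{\rho(0),\ldots,\rho(x-1),r(x),s(x)\},&\text{if $(k,\rho)$ is active;}\\ \max\{\rho(0),\ldots,\rho(x-1),r(x)\},&\text{otherwise,}\end{cases}$$

where the first value is undefined if $s(x)=\infty$. Then $d$ is partial recursive. Let $e$ be given by Lemma 2.

*Claim 1. There is a $b\in\mathcal R$ with the following property for all $k$. If $\Phi_{e(k)}$ is total and $(k,\Phi_{e(k)}{\restriction}x)$ is active for only finitely many $x$, then $\Phi_{e(k)}(x)\le b(x)$ for almost all $x$.*

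We use the device behind the combining lemma of abstract complexity theory (cf. [7]). Let

$$H(k,\rho)=\begin{cases}\Phi_{e(k)}(|\rho|),&\text{if $\rho\preceq\Phi_{e(k)}$ and $(k,\rho)$ is not active;}\\0,&\text{otherwise.}\end{cases}$$

The case distinction is decidable. In the first case $d(k,\rho)$ is defined, so the value is finite by Lemma 2. Thus $H$ is total and recursive.

Let $g_{k,\rho}$ be the extension of $\rho$ given by $g_{k,\rho}(x)=H(k,g_{k,\rho}{\restriction}x)$ for $x\ge|\rho|$. These functions are total and uniformly recursive. Put

$$b(x)=\max\{g_{k,\rho}(x)\mid \langle k,\rho\rangle\le x\},$$

where $\langle\cdot,\cdot\rangle$ is a recursive bijection from $\mathbb N\times\mathbb N^*$ onto $\mathbb N$. If $k$ satisfies the hypothesis of the claim, then $\Phi_{e(k)}=g_{k,\rho}$ for every sufficiently long $\rho\preceq\Phi_{e(k)}$. This proves Claim 1.

Since $b$ does not depend on $k$, we may choose $k$ after $b$.

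*Claim 2. There is a $k$ such that $\psi_k$ is a subset of $A$ and $\psi_k\setminus A[b]$ is infinite.*

The set $A[b]$ is a recursive subset of the non-recursive set $A$. Hence $A\setminus A[b]$ is r.e. and infinite, and so it has an infinite recursive subset $R$. Let $q(x)=\max\{r(x),s(x)\}$ for $x\in R$, and $q(x)=r(x)$ otherwise. Then $q\in\mathcal R$, and some $\Phi_i\in\mathcal R_{mon}$ majorizes $q$. We have $R\subseteq A[\Phi_i]\subseteq A$ and $A[\Phi_i]\in\mathcal U_s^r$. Any $k$ with $\psi_k=A[\Phi_i]$ proves Claim 2.

Fix such a $k$, and let $g=\Phi_{e(k)}$.

*Claim 3. The function $g$ is total, $A[g]\in\mathcal U_s^r$, and $(k,g{\restriction}x)$ is active for only finitely many $x$.*

Since $\psi_k\subseteq A$, the value $d(k,\rho)$ is defined for all $\rho$. By Lemma 2 and induction, $g$ is total, is non-decreasing, and majorizes $r$. So $f=A[g]$ belongs to $\mathcal U_s^r$.

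If $(k,g{\restriction}x)$ is active, then $g(x)\ge s(x)$. Hence $f(x)=1$, whereas $N(f{\restriction}x)=0$. As $N$ errs only finitely often on $f$, Claim 3 follows.

Now let $x\in\psi_k$ be sufficiently large. By Claim 3, the pair $(k,g{\restriction}x)$ is not active, so $N(f{\restriction}x)=1$. This prediction is correct, and therefore $s(x)\le g(x)$. By Claim 1, also $g(x)\le b(x)$. Thus almost all elements of $\psi_k$ lie in $A[b]$, contrary to Claim 2. ∎

This settles the conjecture.

**Corollary 4.** *For every stage function $s$ of an r.e. set $A$ and every complexity measure, $\mathcal U_s\in NUM$ iff $A$ is recursive. In particular, for every one-one recursive enumeration of $A$,*

$$\mathcal U(A)\in NUM\iff A\text{ is recursive.}$$

*Proof.* For non-recursive $A$, apply Theorem 3 with $r=0$. For recursive $A$, the sets $\{x\in A\mid s(x)\le\Phi_e(x)\}$ are uniformly recursive in $e$ and cover $\mathcal U_s$, as in [16, Theorem 5]. ∎

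## 4 Partial Numberings and Approximations with Two Changes

The proof of Theorem 3 uses that the covering numbering is total. We show that not even one point of divergence per function can be permitted. The enumeration constructed for this purpose satisfies

$$z<x\le s(z)\ \Longrightarrow\ s(x)\le s(z). \tag{1}$$

Thus a number that enters late takes a long interval to its right with it. This technique goes back to Dekker's deficiency sets [5].

**Theorem 5.** *For every complexity measure there are a hypersimple set $A$, a one-one recursive enumeration of $A$, and a $\{0,1\}$-valued $\psi\in\mathcal P^2$ such that $\mathcal U(A)\subseteq\{\psi_k\mid k\in\mathbb N\}$ and each $\psi_k$ diverges on at most one argument.*

*Proof.* We list $A$ in rounds $t=0,1,\ldots$ as follows.

"Call $z<t$ a *candidate* if $z$ is not yet listed and $\Phi_e(z)=t$ for some $e\le z$. If there is a candidate, take the least one, say $z$, and list all unlisted members of $\{z+1,\ldots,t\}$ in decreasing order."

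Let $s(x)$ be the position of $x$ in the list, counted from $0$, and let $s(x)=\infty$ if $x$ is never listed. The numbers listed by the end of round $t$ lie in $\{1,\ldots,t\}$. Hence their positions are less than $t$.

*Claim 1. The function $s$ satisfies (1) and*

$$e\le z<x\le\Phi_e(z)<s(z)\ \Longrightarrow\ s(x)\le\Phi_e(z). \tag{2}$$

For (1), we may assume that $z$ is listed, say in round $t$. Then $z<x\le s(z)<t$. So $x$ belongs to the interval treated in that round and is listed before $z$.

For (2), put $t=\Phi_e(z)$. Since $s(z)>t$, the number $z$ is unlisted in round $t$ and is therefore a candidate. The least candidate is at most $z$, so $x$ is listed by the end of that round. This proves Claim 1.

*Claim 2. The set $A$ is hypersimple.*

Each number is a candidate in only finitely many rounds. Given $n$, choose a round after which no $z\le n$ is a candidate, and let $y>n$ be the least number still unlisted at its end. Listing $y$ later would require an unlisted candidate strictly between $n$ and $y$. Hence $y\notin A$, and $A$ is coinfinite.

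Given $m\in\mathcal R$, choose a total $\Phi_e$ with $\Phi_e(z)\ge z+1+m(z+1)$ for all $z$. By (2), every $z\ge e$ outside $A$ satisfies $\{z+1,\ldots,z+1+m(z+1)\}\subseteq A$. This proves Claim 2. In particular, the list is infinite.

For $\sigma\in\{0,1\}^*$ and $e=|\sigma|$, define $\psi_\sigma(x)$ by the first applicable line of

$$\psi_\sigma(x)=\begin{cases}
\sigma(x),&\text{if }x<e;\\
1,&\text{if }(\exists z)\,[e\le z<x\le\min\{s(z),\Phi_e(z)\}];\\
1,&\text{if }s(x)<\infty\text{ and }s(x)\le\Phi_e(x);\\
0,&\text{if }\Phi_e(x)<s(x);\\
\uparrow,&\text{if }s(x)=\Phi_e(x)=\infty.
\end{cases}$$

The first two conditions are decidable, and the next two are r.e. and disjoint. So $\psi$ is partial recursive. If $\psi_\sigma(z)$ diverges, then $z\ge e$ and $s(z)=\Phi_e(z)=\infty$. The second line then applies to all $x>z$. Hence $\psi_\sigma$ diverges at most once.

Finally, let $f=A[\Phi_e]$ with $\Phi_e\in\mathcal R_{mon}$, and put $\sigma=f{\restriction}e$. To see that $\psi_\sigma=f$, only the second line has to be checked. Let $z$ be a witness for it. Apply (1) if $s(z)\le\Phi_e(z)$, and (2) otherwise. In both cases $s(x)\le\Phi_e(z)\le\Phi_e(x)$, so $f(x)=1$. ∎

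Next, consider a recursive $\alpha\colon\mathbb N^2\to\{0,1\}$ such that $\alpha(x,0)=0$ and $D(x)=\lim_t\alpha(x,t)$ exists for all $x$. The direct generalization of $\mathcal U_s$ to the $K$-recursive set $D$ is

$$\mathcal U_\alpha=\{\lambda x.\,\alpha(x,\Phi_e(x))\mid\Phi_e\in\mathcal R_{mon}\}.$$

If $\alpha$ changes at most once per argument, Corollary 4 says that $\mathcal U_\alpha\in NUM$ iff $D$ is recursive. With a second change this is no longer true.

**Theorem 6.** *For every complexity measure there is such an $\alpha$, with at most two changes per argument and with limit $D\equiv_T K$, for which $\mathcal U_\alpha$ contains only finite sets. In particular, $\mathcal U_\alpha\in NUM$.*

*Proof.* Divide $\mathbb N$ into consecutive intervals $I_n=\{x_{n,0}>x_{n,1}>\cdots>x_{n,n}\}$. For each $n$ separately, keep a pointer $p$, initially $0$, and marks on the indices $e<n$, initially none. At stage $t=0,1,\ldots$ do the following.

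"If $\Phi_e(x_{n,p})=t$ for some unmarked $e<n$, then mark all such $e$, increase $p$ by one, and put $\alpha(x,t)=0$ for all $x\in I_n$. Otherwise, for $x\in I_n$, put $\alpha(x,t)=1$ iff $x=x_{n,p}$ and $\Phi_n(n)<t$."

The pointer moves at most $n$ times. For each $x$, the stages with $\alpha(x,t)=1$ form an interval not containing $0$, so there are at most two changes. Moreover, $n\in K$ iff $D\cap I_n\ne\emptyset$. Since $D$ is limit recursive, $D\equiv_TK$.

Let $\Phi_e\in\mathcal R_{mon}$ and $n>e$. Suppose that $\alpha(x_{n,p},t)=1$ for $t=\Phi_e(x_{n,p})$. Then the pointer equals $p$ at stage $t$ and does not move, so $e$ was marked at an earlier stage. Hence $\Phi_e(x_{n,p'})<t$ for some $p'<p$. As $x_{n,p'}>x_{n,p}$, this contradicts monotonicity. So $\alpha(x,\Phi_e(x))=0$ outside $I_0\cup\cdots\cup I_e$. ∎

## 5 Reliable *EX*- and *BC*-Learnability

Theorem 11 of [16] excludes reliable *EX*-learning for hypersimple sets that are not high. Its proof converts a reliable learner into a numbering. We give a short version of that conversion and combine it with Corollary 4.

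**Theorem 7.** *If $s$ is a stage function for a hypersimple set $A$, then $\mathcal U_s$ is not reliably EX-learnable.*

*Proof.* Suppose that $M$ is a reliable *EX*-learner for $\mathcal U_s$. Define

$\psi_{j,e}(x)=$ "Run (A) and (B) in parallel.

(A) Compute $\varphi_j(x)$.

(B) Search for $y>x$, $m$ and $t$ such that $s(z)\le t$ for all $z\in\{y,\ldots,y+m\}$, and such that for every $\tau\in\{0,1\}^y$ there is an $l\le m$ with $M(\tau1^l)\ne j$.

If (A) ends first, output $\varphi_j(x)$. If (B) ends first, output $1$ in case $s(x)\le\Phi_e(x)\le t$, and $0$ otherwise."

We first show that $\psi_{j,e}$ is total. Assume that $\varphi_j(x)$ diverges. By reliability, $M$ does not converge to $j$ on any function $\tau1^\infty$. So one can compute from $y$ a number $m(y)$ satisfying the second condition of (B). Hypersimplicity gives a $y>x$ with $\{y,\ldots,y+m(y)\}\subseteq A$. Hence (B) ends.

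Now let $f=A[\Phi_e]$ with $\Phi_e\in\mathcal R_{mon}$. Let $j$ be the final hypothesis of $M$ on $f$, and let $x$ be so large that $M(f{\restriction}n)=j$ for all $n\ge x$. If (A) ends first, then $\psi_{j,e}(x)=f(x)$.

If (B) ends first, consider $\tau=f{\restriction}y$. Some $\tau1^l$ with $l\le m$ is not a prefix of $f$. Thus $f(z)=0$ for some $z\in\{y,\ldots,y+m\}$, and

$$\Phi_e(x)\le\Phi_e(z)<s(z)\le t .$$

Again $\psi_{j,e}(x)=f(x)$. Consequently $f=^*\psi_{j,e}$. This yields $\mathcal U_s\in NUM$, contrary to Corollary 4. ∎

By [16, Theorem 10(b)], $\mathcal U(A)$ is reliably *EX*-learnable whenever $A$ is simple but not hypersimple. The simple sets are therefore completely classified.

**Corollary 8.** *For simple $A$, the class $\mathcal U(A)$ is reliably EX-learnable iff $A$ is not hypersimple.*

For *BC*-learning we use trees, following Merkle and Stephan [11] and Ott and Stephan [13], and we prove the version of their method that we need. For a binary tree $T$, let $[T]$ be its set of infinite branches. A function $h$ is *isolated* in a class $Q$ if it is the only member of $Q$ extending some $h{\restriction}n$.

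**Lemma 9.** *Let $T_0,T_1,\ldots$ be uniformly recursive binary trees, let $\Theta$ be a general recursive operator, and put $Q_e=\Theta([T_e])$. Let $\mathcal F$ be a set of total functions such that, for all $e$, every member of $\mathcal F\cap Q_e$ is isolated in $Q_e$. Then $\mathcal F\cap\bigcup_eQ_e$ has a BC-learner that is reliable on $\mathcal F$.*

*Proof.* Let $\Theta[\sigma]$ be the initial segment of output that $\Theta$ produces from $\sigma$ within $|\sigma|$ steps, cut to length at most $|\sigma|$. This map is recursive and monotone with respect to $\preceq$, and $\Theta(X)$ is the union of the strings $\Theta[X{\restriction}m]$. For $\eta\in\mathbb N^*$, consider the recursive tree

$$S(e,\eta)=\{\sigma\in T_e\mid\Theta[\sigma]\preceq\eta\text{ or }\eta\preceq\Theta[\sigma]\}.$$

On input $\eta=h{\restriction}n$, let $e_n$ be the least $e<n$ such that $S(e,\eta)$ contains a string of length $n$. If there is none, let $e_n=n$. The learner issues an error message if $n>0$ and $e_n\ne e_{n-1}$. Its hypothesis is the program

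"On input $x$, search for a non-empty level of $S(e_n,\eta)$ on which all values $\Theta[\sigma](x)$ are defined and equal. Output this value."

Level $n$ of $S(e,h{\restriction}n)$ is level $n$ of the tree $\{\sigma\in T_e\mid\Theta[\sigma]\preceq h\}$. By König's Lemma, the latter tree is infinite iff $h\in Q_e$. If $h$ lies in no $Q_e$, then $e_n\to\infty$, and there are infinitely many error messages. Otherwise $e_n$ converges to the least $e$ with $h\in Q_e$, and there are only finitely many.

In the second case, assume that $h\in\mathcal F$. For all large $n$, we have $e_n=e$, and $h$ is the only member of $Q_e$ extending $\eta=h{\restriction}n$. Then $S(e,\eta)$ has an infinite branch, and $\Theta$ maps each of its infinite branches to $h$.

Fix $x$. The strings $\sigma\in S(e,\eta)$ for which $\Theta[\sigma](x)$ is undefined or differs from $h(x)$ form a tree without infinite branches. This tree is finite, so the search ends. The value found is $h(x)$, since every level contains a prefix of an infinite branch. ∎

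The next theorem answers the question from [16] about reliable *BC*-learning.

**Theorem 10.** *Every non-recursive r.e. Turing degree contains a set $A$ with a one-one recursive enumeration such that, for every complexity measure, $\mathcal U(A)$ is reliably BC-learnable but not reliably EX-learnable.*

*Proof.* Let $c_0,c_1,\ldots$ be a one-one recursive enumeration of a set $C$ in the given degree. By Dekker [5], the set

$$A=\{x\mid(\exists t>x)\,[c_t<c_x]\}$$

is hypersimple and Turing equivalent to $C$. So Theorem 7 gives the negative assertion. Enumerate $A$ by listing in round $t$, in decreasing order, all unlisted $x<t$ with $c_t<c_x$. Let $s$ be the resulting stage function.

*Claim 1. The function $s$ satisfies (1).*

Let $z$ be listed in round $t$, and let $z<x\le s(z)$. At most $t$ numbers are listed by the end of this round, so $x\le s(z)<t$. Since $z$ was not listed in round $x$, we have $c_x>c_z>c_t$. Hence $x$ is listed before $z$. This proves Claim 1.

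Put $G_e(x)=\max\{\Phi_e(y)\mid y\le x\}\in\mathbb N\cup\{\infty\}$. Let $T_e$ consist of the binary strings $\sigma$ such that, for all $x,z,t<|\sigma|$:

(i) if $s(x)\le t\le G_e(x)$, then $\sigma(x)=1$;

(ii) if $G_e(x)\le t<s(x)$, then $\sigma(x)=0$;

(iii) if $\sigma(z)=1$ and $z<x\le s(z)$, then $\sigma(x)=1$.

These trees are uniformly recursive. By (1) and the monotonicity of $G_e$, the set $Z_e=\{x\in A\mid s(x)\le G_e(x)\}$ is a branch of $T_e$. If $\Phi_e\in\mathcal R_{mon}$, then $Z_e=A[\Phi_e]$. Thus $\mathcal U(A)\subseteq\bigcup_e[T_e]$.

*Claim 2. Every recursive $X\in[T_e]$ is isolated in $[T_e]$.*

If $\Phi_e$ is total, then (i) and (ii) give $[T_e]=\{Z_e\}$. Otherwise $Z_e=^*A$, and hence $X\ne Z_e$. By (i) we have $X\supseteq Z_e$, and by (ii) no element of $A\setminus Z_e$ is in $X$. So $X$ contains some $z\notin A$. By (iii), every branch containing $z$ contains all $x>z$. Therefore $X{\restriction}(z+1)$ isolates $X$. This proves Claim 2.

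Now apply Lemma 9 with $\mathcal F=\mathcal R$ and the identity operator. ∎

## 6 Robust Learning

If the measure satisfies $\Phi_i(x)\ge i$ for all $i$ and $x$, then every $\mathcal U(A)$ is robustly *EX*-learnable [16, Corollary 18]. A negative result therefore needs an assumption on the measure. We show that the assumption used for $\mathcal B$ in [16, Theorem 19] suffices for all non-recursive r.e. sets.

The second half of the proof is in the spirit of Ott and Stephan's [13] result that robustly *EX*-learnable classes closed under finite variants are in *NUM*. The class $\mathcal U_s$ lacks this closure property, and the first half provides a substitute.

**Theorem 11.** *Let the complexity measure be interpolating, and let $s$ be a stage function for $A$. Then $\mathcal U_s$ is robustly EX-learnable iff $A$ is recursive.*

*Proof.* If $A$ is recursive, then $\mathcal U_s$ and all its images under general recursive operators are in *NUM*, hence *EX*-learnable.

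Let $A$ be non-recursive. Then $s$ is unbounded on $A$. So there is a recursive sequence $0<b_0<b_1<\cdots$ in $A$ with $0<s(b_0)<s(b_1)<\cdots$. Note that $b_x>x$. Let $r(b_x)=s(b_x)$ for all $x$, and let $r$ be $0$ elsewhere. Define a general recursive operator $\Delta$ by

$$\Delta(f)(x)=\bigl(f(x)+f(b_x)+1\bigr)\bmod 2,$$

and put $\mathcal V=\Delta(\mathcal U_s)$.

*Claim 1. For every $f\in\mathcal U_s^r$ and every $\sigma\in\{0,1\}^{n+1}$ there is a $u\in\mathcal V$ with $\sigma\preceq u$ and $u=^*f$.*

Let $f=A[g]$, where $g\in\mathcal R_{mon}$ is a complexity function majorizing $r$. Put $g'(0)=0$ and define $g'(y)$ for $0<y\le b_n$ by induction. If $y$ is none of the $b_x$, let $g'(y)=g'(y-1)$. If $y=b_x$, choose $g'(y)\in\{s(y)-1,s(y)\}$ so that $\Delta(A[g'])(x)=\sigma(x)$. This is possible because $A[g'](x)$ is already determined and the two choices give different values of $A[g'](b_x)$. For $y>b_n$, let $g'(y)=g(y)$.

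The function $g'$ is non-decreasing, since $s(b_x)\le s(b_{x+1})-1$ and $s(b_n)\le g(b_n)$. By interpolation, it is a complexity function. Hence $u=\Delta(A[g'])$ lies in $\mathcal V$ and extends $\sigma$. For $x>b_n$, we have $A[g'](x)=f(x)$ and $A[g'](b_x)=f(b_x)=1$, so $u(x)=f(x)$. This proves Claim 1.

Since $\mathcal U_s^r\neq\emptyset$, it follows that every binary string extends to a member of $\mathcal V$.

For $j\in\mathbb N$ and a binary string $\tau$, let $t_j(\tau)$ be the least $t$ for which some $l\le t$ satisfies

$$\Phi_j(\tau\,0\,0^l)\le t,\qquad\Phi_j(\tau\,1\,0^l)\le t,\qquad\varphi_j(\tau\,0\,0^l)\ne\varphi_j(\tau\,1\,0^l). \tag{3}$$

If there is no such $t$, let $t_j(\tau)=\infty$. We define an operator $\Gamma$ on $\{0,1\}$-valued functions. Let $\Gamma(0^\infty)=0^\infty$. If $0^j1\preceq u$, let $\Gamma(u)$ be the union of the strings

$$\tau_{j+1}=0^j1,\qquad\tau_{x+1}=\tau_x\,u(x)\,0^{t_j(\tau_x)}\quad(x>j).$$

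If some $t_j(\tau_x)$ is infinite, the recursion stops with $\Gamma(u)=\tau_x\,u(x)\,0^\infty$. Note that $\tau_x$ depends only on $u{\restriction}x$.

To compute $\Gamma(u)$, copy $u$ up to its first $1$. After that, follow each bit $u(x)$ by one zero for each unsuccessful test of a value $t=0,1,\ldots$, until a test succeeds. The output is always infinite, so $\Gamma\circ\Delta$ is general recursive.

Suppose now that $M=\varphi_j$ *EX*-learns $\Gamma(\mathcal V)$. We keep this $j$ fixed.

*Claim 2. For every $\{0,1\}$-valued $u$ extending $0^j1$, all values $t_j(\tau_x)$ are finite.*

Otherwise, take the least $x$ with $t_j(\tau_x)=\infty$. Both $(u{\restriction}x)0$ and $(u{\restriction}x)1$ extend to members of $\mathcal V$. So $\tau_x\,0\,0^\infty$ and $\tau_x\,1\,0^\infty$ both belong to $\Gamma(\mathcal V)$, and $M$ converges to different programs on them. Then (3) holds for suitable $l$ and $t$, a contradiction. This proves Claim 2.

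*Claim 3. The class $\{u\in\mathcal V\mid0^j1\preceq u\}$ is in NUM.*

Given a binary string $\sigma\succeq0^j1$ of length $x$, compute $\tau=\tau_x$ and the least $l$ witnessing (3) for $t=t_j(\tau)$. The value $M(\tau)$ is defined, since $\tau$ is a prefix of a member of $\Gamma(\mathcal V)$. Let $N(\sigma)=1$ if $M(\tau\,1\,0^l)=M(\tau)$, and $N(\sigma)=0$ otherwise. On strings not extending $0^j1$, let $N$ be $0$. By Claim 2, $N$ is total and recursive.

Let $u\in\mathcal V$ extend $0^j1$. Then $\tau_x\,u(x)\,0^l\preceq\Gamma(u)$, and so $M(\tau_x\,u(x)\,0^l)=M(\tau_x)$ for almost all $x$. By (3), the other bit gives a different hypothesis. Hence $N(u{\restriction}x)=u(x)$ for almost all $x$, and Lemma 1 proves Claim 3.

By Claim 1, every member of $\mathcal U_s^r$ is a finite variant of a member of the class in Claim 3. Thus $\mathcal U_s^r\in NUM$, contrary to Theorem 3. ∎

We can now answer the question from [16] about robust *BC*-learning.

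**Corollary 12.** *For every interpolating complexity measure there is an r.e. set $A$ with a one-one recursive enumeration such that:*

(a) *for every general recursive operator $\Theta$, the class $\Theta(\mathcal U(A))$ has a BC-learner that is reliable on all total functions;*

(b) *$\mathcal U(A)$ is neither robustly nor reliably EX-learnable.*

*Proof.* Take $A$ and $\psi$ from Theorem 5. Assertion (b) follows from Theorems 7 and 11.

Let $T_k$ consist of the binary strings $\sigma$ such that, for no $x<|\sigma|$, the computation of $\psi_k(x)$ ends within $|\sigma|$ steps with a value other than $\sigma(x)$. The branches of $T_k$ are the total $\{0,1\}$-valued extensions of $\psi_k$, and there are at most two of them. So every $\Theta([T_k])$ is finite, and all its members are isolated. Since $\mathcal U(A)\subseteq\bigcup_k[T_k]$, assertion (a) follows from Lemma 9. ∎

## 7 Conclusions

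Whether $\mathcal U(A)$ belongs to *NUM* depends neither on the enumeration nor on the complexity measure. It does so exactly when $A$ is recursive. For interpolating measures, the same condition characterizes robust *EX*-learnability. The characterization of *NUM* breaks down once the numbering may diverge at one point per function, or the approximation may change twice per argument. Moreover, the classes $\mathcal U(A)$ separate *BC* from *EX* in both the reliable and the robust setting.

Two questions remain. Corollary 8 characterizes reliable *EX*-learnability only among the simple sets, and we do not know a characterization for all r.e. sets. Also, the *BC*-learners in Theorem 10 and Corollary 12 use particular enumerations. We do not know whether there is a set for which these separations hold under every enumeration.
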